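# A short proof of the corrected quadratic error of the local linear conditional quantile for functional data with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouabsa (2022) stated an expansion of the mean squared error of the local linear conditional quantile estimator with a functional covariate and responses missing at random. The printed formula is false: it omits the conditional density, the response probability and a cross term of the bias. We give a short proof of the corrected expansion for i.i.d. data. We assume centred, nondegenerate kernels, local smoothness with a positive density, and a second-order expansion among the respondents. We also assume either that the estimator is clipped, or that the response kernel has compact support and the conditional second moments are locally bounded. The proof rests on the fact that the local linear weights are nonnegative outside a very unlikely event.

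**M.S.C. 2010:** 62G05, 62G08, 62G20.

**Key words:** Conditional quantile; local linear weights; mean squared error; functional covariate; missing at random.

## 1 Introduction

Estimating a conditional quantile by inverting a weighted distribution function goes back to Stone [14]. For a real covariate, Yu and Jones [15] studied the double-kernel local linear version and its asymptotic mean squared error.

For a functional covariate, Barrientos-Marin et al. [1] introduced the local linear weights used here. Quadratic errors were studied by Rachdi et al. [11] for the conditional density and by Demongeot et al. [4] for the conditional distribution function. Messaci et al. [10] and Hebchi and Chouaf [7] obtained consistency results for the quantile.

The closest work is that of Bouabsa [3], who allows responses missing at random. Theorem 3.1 of that paper asserts that

$$
\mathbb E[\widehat t_\alpha(x)-t_\alpha(x)]^2=B_{F,G}^2h_G^4+B_{F,K}^2h_K^4+\frac{V^F_{GK}}{n\phi_x(h_K)}+o\Big(h_G^4+h_K^4+\frac1{n\phi_x(h_K)}\Big).\tag{1.1}
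$$

**This statement cannot be proved as printed.** It fails already for a fully observed normal response independent of the covariate (Example 4.1). We prove the corrected statement, for the same unconditional error and with the same remainder. This requires some hypotheses absent from [3], which are listed in Remark 2.1.

The argument of [3] expands the variance and covariance of double sums and uses the ratio expansions of Ferraty et al. [6]. It then appeals to almost sure consistency of both the quantile estimator and a density estimator. None of these steps is needed here. Once the weights are known to be nonnegative, it suffices to study one sum of conditionally independent bounded variables, at one point at a time.

The ingredients are classical. Conditioning on the design and writing the weights through their moments is standard in local polynomial fitting [5]. Inversion, followed by the central limit theorem or Hoeffding's inequality, is the textbook treatment of sample quantiles [13, Section 2.3]. Merai [9] recently used inversion to prove asymptotic normality of recursive kernel quantiles. Our contribution is to obtain in this way the exact unconditional second moment of the estimator of [3], whose weights can be negative.

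Section 2 gives the model and the hypotheses, and Section 3 the theorem and its proof. Section 4 contains the counterexamples, and Section 5 concludes.

## 2 Model estimation

### 2.1 The estimator and the hypotheses

Let $(X_i,Y_i,\delta_i)$, $1\le i\le n$, be independent copies of $(X,Y,\delta)$. The covariate $X$ lies in a semi-metric space $(\mathcal F,d)$, and the real response $Y$ is observed when $\delta=1$ and missing when $\delta=0$. Missing at random means that $\mathbb P(\delta=1\mid X,Y)=P(X)$.

Fix $x\in\mathcal F$ and $\alpha\in(0,1)$, and put

$$F^z(y)=\mathbb P(Y\le y\mid X=z),\qquad t=t_\alpha(x)=\inf\{y:F^x(y)\ge\alpha\}.$$

Two measurable real locating functions $\varpi(\cdot,\cdot)$ and $\beta(\cdot,\cdot)$ are given, with $|\varpi(x,z)|=d(x,z)$. We write $\varpi=\varpi(x,X)$ and $\beta=\beta(X,x)$, and define $\varpi_i,\beta_i$ likewise. For bandwidths $h=h_K$ and $g=h_G$, set

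$$\phi_x(r)=\mathbb P(|\varpi|\le r),\qquad N=n\phi_x(h),\qquad w_i=\delta_iK(\varpi_i/h),\qquad G_i(y)=G\Big(\frac{y-Y_i}{g}\Big).$$

With $Q_{ij}=\beta_i(\beta_i-\beta_j)w_iw_j$, the estimators of [3] are

$$
\widehat F(y)=\frac{\sum_{i,j}Q_{ij}G_j(y)}{\sum_{i,j}Q_{ij}},\qquad \widehat t=\widehat t_\alpha(x)=\inf\{y:\widehat F(y)\ge\alpha\}.\tag{2.1}
$$

We set $\widehat t=0$ when the denominator vanishes. Our hypotheses are the following. The labels (H1)–(H10) refer to those of [3].

**(A1)** We have $\phi_x(r)>0$ for $r>0$. As $r\to0$, the law of $\varpi/r$ given $|\varpi|\le r$ converges weakly to a law $\mu$ on $[-1,1]$, and
$$\sup_{d(x,z)\le r}|\beta(z,x)-\varpi(x,z)|=o(r).$$

**(A2)** The kernel $K$ is nonnegative and continuous on $[-1,1]$, and zero elsewhere. The moments $m_k=\int v^kK(v)\,d\mu(v)$ satisfy $m_1=0<m_2$.

**(A3)** The kernel $G$ is a continuous distribution function with mean zero and finite variance.

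**(A4)** For $l=0,1,2$, the function $\partial_y^lF^z(y)$ exists for $(z,y)$ near $(x,t)$ and is continuous at $(x,t)$. Moreover $f:=\partial_yF^x(t)>0$.

**(A5)** There are constants $\Upsilon_1,\Upsilon_2$ such that
$$\mathbb E[F^X(t)\mid\varpi,\beta,\delta=1]=\alpha+\Upsilon_1\beta+\tfrac12\Upsilon_2\beta^2+o(\beta^2)\qquad(\beta\to0),$$
with a deterministic bound on the remainder.

**(A6)** The function $P$ is continuous at $x$, and $p:=P(x)>0$. Also $h\to0$, $g\to0$ and $N\to\infty$.

**(A7)** One of the following holds.

- (a) The measure $dG$ has compact support, and $\mathbb E[Y^2\mid X=z]$ is bounded for $z$ near $x$.
- (b) The estimator is clipped, that is, projected onto a fixed compact interval having $t$ in its interior.

**Remark 2.1.** Hypotheses (A1) and (A6) come from (H1), (H3), (H7) and (H10). We take the function $\chi_x$ of [3] to be the distribution function of $\mu$. We need neither the Hölder conditions (H8)–(H9) nor $ng\phi_x(h)\to\infty$. We also omit (H6), which no distribution function satisfies.

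The moment conditions in (A2)–(A3), and the joint continuity and positivity in (A4), make explicit what the calculations of [3] use tacitly. Hypothesis (A5) is the expansion supplied by (H2), but conditioned on all the variables that enter the weights. The two expansions agree if $F^X(t)$ is a function of $\beta$, or if both $\varpi$ and $P(X)$ are. Hypothesis (A7) has no counterpart in [3]. Section 4 explains why these changes to the kernel, bias and tail conditions are needed.

For even $K$, the condition $m_1=0$ follows from (H3), read as the radius $r$ tends to zero. Indeed (H3) gives $\mathbb E[\varpi;|\varpi|\le r]=o(r\phi_x(r))$. Apply this with $r=sh$, and approximate $K$ uniformly by linear combinations of the indicators $\mathbf 1_{\{|v|\le s\}}$, $0<s\le1$.

## 3 Results

We use three standard facts about a sum $\Sigma$ of independent centred variables $\xi_i$ (see [2, 8, 13]).

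- *Bernstein.* If $|\xi_i|\le M$, then $\mathbb P(|\Sigma|>u)\le2\exp\{-u^2/(2\operatorname{Var}\Sigma+2Mu/3)\}$ for $u>0$.
- *Hoeffding.* If $\xi_i$ lies in an interval of length $\ell_i$, then $\mathbb P(\Sigma\ge u)\le\exp(-2u^2/\sum\ell_i^2)$ for $u>0$.
- *Lindeberg.* In a triangular array with $|\xi_i|\le M_n\to0$ and $\operatorname{Var}\Sigma\to\sigma^2\ge0$, the sum converges in law to $\mathcal N(0,\sigma^2)$.

Throughout this section $n$ is large, and $c,C$ are positive constants that may change from line to line.

### 3.1 Main result: the quadratic error

**Theorem 3.1.** *Under (A1)–(A7),*

$$
\mathbb E[\widehat t_\alpha(x)-t_\alpha(x)]^2=\frac1{f^2}\left[(B_Gh_G^2+B_Kh_K^2)^2+\frac{V}{p\,n\phi_x(h_K)}\right]+o\Big(h_G^4+h_K^4+\frac1{n\phi_x(h_K)}\Big),\tag{3.1}
$$

*where, with $\kappa=\int K^2d\mu$,*

$$B_G=\frac12\,\partial_y^2F^x(t)\int s^2dG(s),\qquad B_K=\frac{\Upsilon_2}{2}\,\frac{m_2}{m_0},\qquad V=\alpha(1-\alpha)\frac{\kappa}{m_0^2}.$$

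For $\psi\in C^1[-1,1]$ we have $\int\psi\,d\mu=\psi(1)-\int_{-1}^1\psi'(v)\chi_x(v)\,dv$. Thus $B_G,B_K,V$ are the three constants of (1.1) at $y=t$, with $\Upsilon_2$ in place of the $\Upsilon^{(2)}_{0,0}(0)$ of [3].

*Proof.* Put

$$b_n=B_Gg^2+B_Kh^2,\qquad \sigma_n^2=\frac V{pN},\qquad r_n=g^2+h^2+N^{-1/2}.$$

We must show that the mean squared error is $(b_n^2+\sigma_n^2)/f^2+o(r_n^2)$. The ratios $b_n/r_n$ and $\sigma_n/r_n$ are bounded. By passing to subsequences, we may assume that they converge, to $b$ and $\sigma$ respectively. In this proof $\widehat t$ is the unclipped estimator, and $Z_n=(\widehat t-t)/r_n$.

Let $\mathcal D$ be the $\sigma$-field generated by the design $(\varpi_i,\beta_i,\delta_i)_{i\le n}$. A subscript $\mathcal D$ denotes conditioning on it. The $Y_i$ are independent given $\mathcal D$. Lemmas 3.2 and 3.3 below provide events $A_n\in\mathcal D$, with $\mathbb P(A_n^c)\le Ce^{-c\sqrt N}$, on which

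$$\widehat F=\sum_iW_iG_i,\qquad 0\le W_i\le C/N,\qquad\sum_iW_i=1,\tag{3.2}$$

with $\mathcal D$-measurable weights, and on which

$$\mathbb E_{\mathcal D}\widehat F(t+a)=\alpha+b_n+fa+o(|a|+r_n),\qquad \operatorname{Var}_{\mathcal D}\widehat F(t+a)=\sigma_n^2(1+o(1)).\tag{3.3}$$

The remainders are uniform on $A_n$, as $n\to\infty$ and $a\to0$ jointly. By (3.2), $\widehat F$ is a distribution function on $A_n$, so that on this event

$$\widehat t\le y\iff\widehat F(y)\ge\alpha.\tag{3.4}$$

*Step 1: the limit law.* Fix $s\ne-b/f$. By (3.3), the variable $(\widehat F(t+sr_n)-\alpha)/r_n$ has conditional mean tending to $b+fs$ and conditional variance tending to $\sigma^2$. Its centred summands are bounded by $C/(Nr_n)\to0$. Lindeberg's theorem applies along every sequence of designs taken from the $A_n$, hence uniformly on $A_n$. With $\zeta$ standard normal, (3.4) gives

$$\mathbb P(Z_n\le s)\longrightarrow\mathbb P(b+fs+\sigma\zeta\ge0).$$

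Hence $Z_n$ converges in law to $-(b+\sigma\zeta)/f$.

*Step 2: the second moment.* By (3.3), there are $s_0,\epsilon>0$ such that, on $A_n$ and for $s_0r_n\le a\le\epsilon$,

$$\mathbb E_{\mathcal D}\widehat F(t+a)\ge\alpha+fa/2,\qquad\mathbb E_{\mathcal D}\widehat F(t-a)\le\alpha-fa/2.$$

Since $\sum W_i^2\le C/N$, (3.4) and Hoeffding's inequality give

$$\mathbb P_{\mathcal D}(|\widehat t-t|>a)\le2e^{-cNa^2}\qquad\text{on }A_n,\quad s_0r_n\le a\le\epsilon.\tag{3.5}$$

Let $\Omega_n=A_n\cap\{|\widehat t-t|\le\epsilon\}$. Then $\mathbb P(\Omega_n^c)\le Ce^{-c\sqrt N}$. As $Nr_n^2\ge1$, we also have

$$\mathbb P(|Z_n|\mathbf 1_{\Omega_n}>s)\le2e^{-cs^2}\qquad\text{for all }s\ge s_0,$$

the left side being zero when $sr_n>\epsilon$. So the variables $Z_n^2\mathbf 1_{\Omega_n}$ are uniformly integrable, and Step 1 yields

$$\mathbb E[Z_n^2;\Omega_n]\longrightarrow(b^2+\sigma^2)/f^2.$$

*Step 3: the exceptional event.* It remains to show that $\Omega_n^c$ contributes $o(1/N)$ to the mean squared error. In case (A7)(b), take $\epsilon$ so small that clipping has no effect on $\Omega_n$. The clipped error is bounded, so the estimate of $\mathbb P(\Omega_n^c)$ finishes the proof.

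In case (A7)(a), let $dG$ be supported in $[-L,L]$, and put $I=\{i:|\varpi_i|\le h\}$. Whenever $\widehat F$ is defined, and whatever the signs of its weights, it equals $0$ below $\min_IY_i-Lg$ and $1$ above $\max_IY_i+Lg$. Hence, on the whole sample space,

$$(\widehat t-t)^2\le C\Big(1+\sum_{i\in I}Y_i^2\Big).$$

On $A_n$, conditioning also on one response $Y_i$ moves the mean of $\widehat F(t\pm\epsilon)$ by at most $W_i\le f\epsilon/4$. Hoeffding's inequality, applied to the other summands as in (3.5), therefore gives

$$\mathbb P(\Omega_n^c\mid\mathcal D,Y_i)\le R_n:=\mathbf 1_{A_n^c}+2e^{-cN}.$$

By (A7)(a) and the missing at random assumption, $\mathbb E_{\mathcal D}Y_i^2\le C$ for $i\in I$. Since $|I|$ is binomial with mean $N$, the Cauchy–Schwarz inequality gives

$$\mathbb E[(\widehat t-t)^2;\Omega_n^c]\le C\,\mathbb E[(1+|I|)R_n]\le CNe^{-c\sqrt N}=o(1/N).\qquad\square$$

We now prove (3.2) and (3.3).

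**Lemma 3.2.** *Under (A1), (A2) and (A6), there are events $A_n\in\mathcal D$ with $\mathbb P(A_n^c)\le Ce^{-c\sqrt N}$ on which (3.2) holds. The weight $W_i$ vanishes unless $\delta_i=1$ and $|\varpi_i|\le h$. Uniformly on $A_n$,*

$$\sum_iW_i\beta_i=0,\qquad\sum_iW_i\beta_i^2=\frac{m_2}{m_0}h^2+o(h^2),\qquad\sum_iW_i^2=\frac{\kappa+o(1)}{p\,m_0^2N}.\tag{3.6}$$

*Proof.* Put $u_i=\beta_i/h$ and

$$S_k=\frac1N\sum_iw_iu_i^k\quad(k=0,1,2),\qquad T=\frac1N\sum_iw_i^2.$$

When $|\varpi_i|\le h$, we have uniformly $u_i=\varpi_i/h+o(1)$ and $P(X_i)=p+o(1)$. Hence (A1) gives $\mathbb ES_k\to pm_k$ and $\mathbb ET\to p\kappa$.

Let $A_n$ be the event that all four variables are within $N^{-1/4}$ of their means. Each of $NS_k$ and $NT$ is a sum of independent bounded terms, with total variance at most $CN$. Bernstein's inequality with $u=N^{3/4}$ gives the bound on $\mathbb P(A_n^c)$.

Now $\sum_iQ_{ij}=Nh^2w_j(S_2-S_1u_j)$. Since $m_1=0$ and $m_0\ge m_2>0$, the weights in (2.1) satisfy, uniformly in $j$ and on $A_n$,

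$$W_j=\frac{w_j(S_2-S_1u_j)}{N(S_0S_2-S_1^2)}=\frac{w_j}{Npm_0}(1+o(1)).\tag{3.7}$$

The first expression gives $\sum W_j=1$ and $\sum W_j\beta_j=0$. The second gives all the other assertions. $\square$

**Lemma 3.3.** *Under (A1)–(A6), the expansions (3.3) hold uniformly on $A_n$.*

*Proof.* For $z$ near $x$ and $v\in\mathbb R$, write

$$F^z(t+v)=F^z(t)+\partial_yF^z(t)\,v+\Big(\tfrac12\partial_y^2F^x(t)+\eta(z,v)\Big)v^2,\qquad\eta(z,0)=0.$$

By (A4) and Taylor's formula, $\eta(z,v)\to0$ as $(z,v)\to(x,0)$. The function $\eta$ is also bounded: for small $|v|$ by this limit, and for the other $v$ because $0\le F^z\le1$ and $\partial_yF^z(t)$ is bounded.

Put $v=a-gs$ and integrate with respect to $dG(s)$. Since $v^2\le(a^2+g^2)(1+s^2)$, dominated convergence shows that the term containing $\eta$ contributes $o(a^2+g^2)$. Thus, uniformly for $d(x,z)\le h$,

$$\mathbb E[G_i(t+a)\mid X_i=z]=\int F^z(t+a-gs)\,dG(s)=F^z(t)+fa+B_Gg^2+o(|a|+g^2).$$

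By the missing at random assumption, further conditioning on $\delta_i$ changes nothing. The tower property and (A5) then give, whenever $W_i\ne0$,

$$\mathbb E_{\mathcal D}G_i(t+a)=\alpha+\Upsilon_1\beta_i+\tfrac12\Upsilon_2\beta_i^2+fa+B_Gg^2+o(|a|+g^2+h^2).$$

Multiplying by $W_i$, summing and using (3.6) proves the first expansion.

The square $G^2$ is also a distribution function. By bounded convergence, uniformly for $d(x,z)\le h$,

$$\mathbb E[G_i(t+a)^2\mid X_i=z]=\int F^z(t+a-gs)\,d(G^2)(s)\longrightarrow F^x(t)=\alpha.$$

Hence $\operatorname{Var}_{\mathcal D}G_i(t+a)=\alpha(1-\alpha)+o(1)$ whenever $W_i\ne0$. Conditional independence and the last formula of (3.6) prove the second expansion. $\square$

## 4 Counterexamples

Unless stated otherwise, $X$ is uniform on $[-1,1]$, $x=0$, $\varpi=\beta=X$, $K=1$ on $[-1,1]$, $\delta=1$ and $\alpha=1/2$. The response is standard normal, with distribution function $\Phi$, and is independent of $X$. Then $\mu$ is uniform and $N=nh$.

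**Example 4.1 (formula (1.1) is false).** Take $g=h=n^{-1/3}$ and $G(s)=(1+e^{-s})^{-1}$. Let $\delta$ be an independent Bernoulli variable with mean $p\in(0,1]$. The hypotheses (H1), (H4) and (H8) of [3, Theorem 3.1] hold, as do all the others except the unsatisfiable (H6).

At whichever point $y$ its constants are evaluated, the right side of (1.1) is at most $(1+o(1))/(4nh)$. By Theorem 3.1, the estimator clipped to $[-1,1]$ has mean squared error

$$\frac{\pi+o(1)}{2p\,nh}.$$

Clipping can only reduce the error, so (1.1) fails, even for $p=1$.

The cross term of (3.1) cannot be omitted either. Take $F^z(y)=\Phi(y-z^2)$, $\alpha\ne1/2$ and $g=h=n^{-1/5}$. Then $B_GB_K\ne0$, and this term has the leading order.

**Example 4.2 (neither half of (A7)(a) can be deleted).** Fix $n\ge2$ and $h<1$. If only $X_1\ne X_2$ fall in $[-h,h]$, the weights are $W_1=X_2/(X_2-X_1)$ and $W_2=1-W_1$.

First let $dG$ be supported in $[-1,1]$, and let $Y$ be independent of $X$ with $\mathbb EY^2=\infty$. With positive probability, $X_1\in(0,h/4)$, $X_2\in(-h,-h/2)$, and no other point is in the window. Then $2/3<W_1<1$, so $|\widehat t-Y_1|\le g$. The mean squared error is infinite.

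Next let $Y$ be normal and $G$ logistic. Mix the law of $X$ with atoms at $\pm1/k$ and $\pm(1/k+e^{-4^k})$, $k\ge2$, of masses proportional to $2^{-k}$. This leaves $\mu$ unchanged. For large $k$, consider the event that

$$X_1=1/k,\qquad X_2=1/k+e^{-4^k},\qquad Y_1\le0,\qquad Y_2\ge Y_1+g,$$

with no other point in the window. Its probability is at least $c4^{-k}$, with $c$ independent of $k$. On this event $W_1\ge e^{4^k}/k$, so

$$\widehat F(Y_1-2^kg)\ge W_1\big[G(-2^k)-G(-2^k-1)\big]\ge1.$$

Hence $\widehat t^{\,2}\ge4^kg^2$. Summing over these disjoint events again gives an infinite mean squared error. Seifert and Gasser [12] describe a related instability in local polynomial regression.

**Example 4.3 ((H2) cannot replace (A5)).** Let $\mathcal F=\{z\in\mathbb R^2:|z_1|=|z_2|\le1/4\}$, with the maximum norm. Let $X=(U,\tau U)$, where $U$ is uniform on $[-1/4,1/4]$ and $\tau$ is an independent symmetric sign. Take

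$$\varpi=\beta=U,\qquad P(z)=\tfrac12+z_2,\qquad F^z(y)=\Phi(y+z_2).$$

Then $\mathbb E[F^X(0)\mid\beta]=1/2$, so the constant $B_{F,K}$ of [3] vanishes at $t=0$. However,

$$\mathbb E[F^X(0)\mid U,\delta=1]=\tfrac12+2U\big(\Phi(U)-\tfrac12\big)=\tfrac12+2fU^2+o(U^2).$$

The true constant is therefore $B_K=2f/3\ne0$.

**Example 4.4 (the kernel conditions).** Translating $G$ by $\theta$ translates $\widehat t$ by $\theta g$ whenever $\widehat F$ is defined, so an uncentred $G$ creates a bias of order $g$. If $X=x$ almost surely, then $m_2=0$ and the denominator in (2.1) always vanishes.

Finally, let $K(v)=1+v/2$, so that $(m_0,m_1,m_2)=(1,\frac16,\frac13)$. For $|X_j|\le h$, the first expression in (3.7) becomes

$$W_j=\frac{12}{11N}\Big(1-\frac{u_j^2}4\Big)(1+o(1)).$$

The same Bernstein bounds give Lemma 3.2 with the constants of the kernel $1-v^2/4$, and the rest of the proof is unchanged. The ratio in $B_K$ is then $17/55$ rather than $m_2/m_0=1/3$. So the stated constants can fail when $m_1\ne0$.

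## 5 Conclusions

Under (A1)–(A7), the rate $O(h_G^4+h_K^4+1/(n\phi_x(h_K)))$ announced in [3] is correct, but the leading terms are those of (3.1). They follow from one formula for the weights, one Taylor expansion, and the classical inversion argument for quantiles.

Step 1 also gives the asymptotic normality left for future work in [3]. Under (A1)–(A6), if $N(g^4+h^4)$ is bounded, every subsequential limit $\sigma$ is positive. Hence $(f(\widehat t-t)+b_n)/\sigma_n$ converges in law to $\mathcal N(0,1)$. Boundary designs whose limiting weights change sign are not covered by this argument.
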